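# The Minimax Sample Complexity of Uniform Policy Identification in Kernel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained in a simulator often has to work from any starting state. Li et al. (2023) showed that such a policy can be learned with a generative model when Bellman backups of bounded functions have bounded RKHS norm. Under the same assumption, we improve their sample complexity for every kernel. For finitely many actions and any Hölder kernel with information gain $\tilde O(T^\alpha)$, $\alpha<1$, our algorithm finds a policy that is $\epsilon$-optimal from every initial state with

$$\tilde O\big((H/\epsilon)^{2/(1-\alpha)}+(H^2/\epsilon)^{2+2\alpha}\big)$$

queries. We prove a matching lower bound for every kernel with this growth that treats actions separately and admits a terminal state. We also determine the minimax rate, jointly in $H$ and $\epsilon$, for Matérn kernels with continuous states and actions. No transition density or coverage condition is assumed.

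## 1 Introduction

Simulators let a reinforcement learning (RL) agent choose the states at which it gathers data. This freedom is most useful when the deployment conditions are unknown, so that the policy must be good from every initial state. Since simulation is expensive, one wants to know how many queries this requires.

Li et al. (2023) studied this question with function approximation in a reproducing kernel Hilbert space (RKHS). Their algorithm AE-LSVI uses $O(\beta^2H^5\Gamma/\epsilon^2)$ samples, where $H$ is the horizon, $\Gamma$ the maximum information gain, and $\beta^2\ge 8H^2\Gamma$. Later work obtained the optimal power of $\epsilon$ under assumptions on transition densities (Yeh et al., 2023; Kayal et al., 2025), but left the horizon dependence open.

These analyses add up errors that are bounded uniformly over states at every step. We show that this is wasteful. The initial state is arbitrary, but the RKHS assumption prevents the later state distributions from concentrating in many different places. After logarithmically many steps, the regression bias only needs to be small on average, under distributions that the learner can discover.

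**Contributions** We give an algorithm that improves the main theorem of Li et al. (2023) for every kernel (Theorem 4.3). With finitely many actions it attains the two-term rate above (Corollary 4.4), and both terms are necessary (Theorem 4.5). The first term is the cost of a one-step problem at accuracy $\epsilon/H$, and it dominates for small $\epsilon$. For Matérn kernels we prove matching bounds with continuous actions as well (Theorem 5.1).

## 2 Problem Statement

We use the episodic MDP of Li et al. (2023), with compact state-action space $\mathcal X=\mathcal S\times\mathcal A\subset\mathbb R^d$, unknown transitions $P_h$ and unknown deterministic rewards $r_h:\mathcal X\to[0,1]$, $h\in[H]$. Policies are Markov and may be randomized. We write $V_h^\pi,V_h^*,Q_h^*$ for the usual value functions, $x_h=(s_h,a_h)$, and $P_hg(x)=\int g\,dP_h(\cdot|x)$. All functions are Borel.

A query $(h,x)$ returns $r_h(x)$ and an independent draw $s'\sim P_h(\cdot|x)$. Given $\epsilon,\delta\in(0,1]$, the learner must output, with probability at least $1-\delta$, a policy $\hat\pi$ that is *uniformly $\epsilon$-optimal*:

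$$\|V_1^*-V_1^{\hat\pi}\|_{\ell^\infty(\mathcal S)}\le\epsilon .$$

We count the total number of queries and allow them in any order. Li et al. group queries into episodes with one query per step. An algorithm with $N$ queries can be run in $N$ such episodes.

Let $k$ be a known continuous kernel on $\mathcal X$ with $k(x,x)\le1$, RKHS $\mathcal H$, norm $\|\cdot\|$ and features $\phi(x)=k(x,\cdot)$. We call $k$ Hölder if $\phi$ is Hölder continuous. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors. In rates expressed only through $H$ and $\epsilon$, they also hide constants depending on $k$, $\mathcal X$ and the norm bound $B$ of Assumption 1 below.

## 3 TR-LSVI Algorithm

Our algorithm is least-squares value iteration at two resolutions (TR-LSVI). For a distribution $\rho$ on $\mathcal X$ let $\Sigma_\rho=\int\phi\otimes\phi\,d\rho$. Define the effective dimension and the associated resolution by

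$$D(\lambda)=\max\Big\{1,\ \sup_\rho\operatorname{tr}\big(\Sigma_\rho(\Sigma_\rho+\lambda I)^{-1}\big)\Big\},\qquad \omega(\lambda)=\sqrt{\lambda D(\lambda)} .$$

We have $\omega(\lambda)\to0$ as $\lambda\to0$ (Lemma A.2). A *$\lambda$-optimal design* on a compact set $Z$ is a distribution on $Z$ that maximizes $\ln\det(I+\Sigma_\rho/\lambda)$.

**Discretization** Put $\tau=\epsilon/(48BH^2)$. Let $\mathcal X_0$ be a maximal $\tau$-separated subset of $\mathcal X$ for the distance $\|\phi(x)-\phi(x')\|$, and let $[x]$ be the first point of $\mathcal X_0$ nearest to $x$. If $\mathcal A$ is finite, put $\mathcal A_0=\mathcal A$. Otherwise use uniform continuity to choose a finite $\mathcal A_0$ with $\min_{a'\in\mathcal A_0}\|\phi(s,a)-\phi(s,a')\|\le\tau$ for all $(s,a)$. Set

$$L=\ln(9H^2|\mathcal X_0|/\delta),\qquad \bar l=\lfloor\log_4H\rfloor,\qquad \sigma_l=2^{-l}H .$$

**Regression** For $Z\subseteq\mathcal X_0$, the routine $\mathrm{Fit}(Z,\lambda,\gamma,\mu)$ draws $n=\lceil16D(\lambda)L/\gamma^2\rceil$ points from a $\lambda$-optimal design on $Z$. If the optional distribution $\mu$ on $\mathcal X$ is given, it also draws $n$ points from $\mu$, rounds them to $\mathcal X_0$, and keeps those in $Z$. It queries each point $z_i$ once at the current step, forms a response $y_i$, and returns

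$$\arg\min_{f\in\mathcal H}\ \sum_i(y_i-f(z_i))^2+n\lambda\|f\|^2 .$$

Every call uses fresh data. Calls with empty $Z$ are skipped.

**Short walks** Suppose $A=|\mathcal A|<\infty$. Fix $\lambda_0$ with $\omega(\lambda_0)\le1/(32BA)$, a $\lambda_0$-optimal design $\rho_0$ on $\mathcal X$, and put $D_0=D(\lambda_0)$. These do not depend on $H$ or $\epsilon$. For an integer $J\ge1$ and $h>J$, let $\mu_h$ be the law of $x_h$ in the following experiment. Draw $j\in[J]$, with probability $2^{-j}$ for $j<J$ and the remaining probability for $j=J$. Start at step $h-j$ from $x_{h-j}\sim\rho_0$, and take uniformly random actions afterwards. One draw costs at most $J$ queries.

**Algorithm 1 (TR-LSVI).** The inputs are $J,\lambda_1,\lambda_2$. Set

$$\gamma_0=\frac1{128\sqrt H},\qquad\gamma_1=\frac{\epsilon}{48JH},\qquad\gamma_2=\frac{\epsilon}{40H^{3/2}},\qquad \hat V_{H+1}=0 .$$

For $h=H,\dots,1$, with $V=\hat V_{h+1}$:

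1. If $h\le J$, let $\hat f_h=\mathrm{Fit}(\mathcal X_0,\lambda_1,\gamma_1)$ for the response $r_h+V(s')$, and go to line 4.
2. Put $Z_0=\mathcal X_0$ and $Z_{\bar l+1}=\emptyset$. For $l=0,\dots,\bar l-1$, run $\mathrm{Fit}(Z_l,\lambda_1,\gamma_0)$ for the responses $V(s')$ and $V(s')^2$, obtaining $\hat m_1$ and $\hat m_2$. Clip $\hat m_1$ to $[0,H]$ and set
$$Z_{l+1}=\{z\in Z_l:\ \hat m_2(z)-\hat m_1(z)^2\le 3\sigma_l^2/16\}.$$
3. For $l=0,\dots,\bar l$, define $\hat f_h$ on $Z_l\setminus Z_{l+1}$ as $\mathrm{Fit}(Z_l,\lambda_2,\gamma_2,\mu_h)$ for the response $r_h+V(s')$.
4. Let $\hat Q_h(x)$ be $\hat f_h([x])$ clipped to $[0,H-h+1]$. Let $\hat V_h(s)=\max_{a\in\mathcal A_0}\hat Q_h(s,a)$, and let $\hat\pi_h(s)$ be the first maximizer.

Line 2 sorts state-action pairs by variance, so that noisy pairs do not contaminate the estimates at quiet ones. The walks in line 3 allow a larger regularizer $\lambda_2$ than a uniform bias bound would permit.

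## 4 Theoretical Results

We keep the structural assumption of Li et al. (2023), which is due to Yang et al. (2020).

**Assumption 1.** For a known $B\ge1$, we have $\|r_h+P_hV\|\le BH$ for all $h\in[H]$ and all $V:\mathcal S\to[0,H]$.

For $|g|\le1$, apply this to $Hg^+$ and $Hg^-$ and subtract. By scaling,

$$\|P_hg\|\le2B\|g\|_\infty\quad\text{for every bounded }g.\tag{1}$$

Let $\Gamma(T)=\sup_{x_1,\dots,x_T}\frac12\ln\det(I+[k(x_i,x_j)]_{i,j})$ be the maximum information gain. It agrees with $D(1/T)$ up to a logarithm (Lemma A.2).

The first lemma separates the bias of a regression from its noise, and bounds the bias in two norms.

**Lemma 4.1.** *Suppose the response at each $z\in Z$ has mean $f(z)$, where $f\in\mathcal H$, has variance at most $\sigma^2$, and lies within $R$ of its mean. Let $\gamma\le\min\{1,\sigma/R\}$. With probability at least $1-\delta/(3H^2)$, there is a function $u$ such that $\hat f=\mathrm{Fit}(Z,\lambda,\gamma,\mu)$ satisfies*

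$$|\hat f-f|\le|u|+\gamma\sigma\ \text{ on }Z,\qquad \max_Z|u|\le\sqrt2\,\omega(\lambda)\|f\|,\qquad\int_{[x]\in Z}u([x])^2d\mu\le2\lambda\|f\|^2 .$$

The mean-square bound saves a factor $\sqrt{D(\lambda)}$. The next lemma shows that this saving is available to every policy.

**Lemma 4.2.** *Let Assumption 1 hold with $A<\infty$. For every policy $\pi$, initial state, step $h>J$ and bounded $b:\mathcal X\to[0,\infty)$,*

$$\mathbb E_\pi b(x_h)\le\sqrt A\,\big(2D_0\|b\|_{L^2(\mu_h)}+2^{-J}\|b\|_\infty\big).$$

We can now state the main theorem. The proofs are in Appendix A.2.

**Theorem 4.3.** *Let Assumption 1 hold. Choose $\lambda_1,\lambda_2>0$ with*

$$\omega(\lambda_1)\le\frac{\epsilon}{300BHJ},\qquad\sqrt{K\lambda_2}\le\frac{\epsilon}{300BH^2},$$

*where $J$ and $K$ are given by either of the following options.*

- *(a) For any action set: $J=1$ and $K=D(\lambda_2)$, and $\mu_h$ is omitted.*
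- *(b) For $A<\infty$: $J=\lceil\log_2(48\sqrt AH^2/\epsilon)\rceil$ and $K=4AD_0^2(\bar l+1)$.*

*With probability at least $1-\delta$, Algorithm 1 returns a uniformly $\epsilon$-optimal policy. For an absolute constant $C$, it makes at most*

$$CLJ^3(\bar l+1)\,\frac{H^2D(\lambda_1)+H^4D(\lambda_2)}{\epsilon^2}$$

*queries.*

Option (a) already improves Theorem 4.2 of Li et al. (2023) for every kernel. Write $\Gamma=\max\{1,\Gamma(T)\}$. By Lemma A.2, the choice $\lambda_1=\lambda_2=1/T$ is allowed once $T\ge CB^2H^4\Gamma/\epsilon^2$. The count is then $\tilde O(LH^4\Gamma/\epsilon^2)$. Here $L=\tilde O(\Gamma)$ for every kernel, and $L$ is logarithmic for Hölder kernels. The earlier bound is at least of order $H^7\Gamma^2/\epsilon^2$. For linear kernels, $\tilde O(d^3H^7/\epsilon^2)$ becomes $\tilde O(d^2H^4/\epsilon^2)$.

The main gain comes from option (b), where $K$ is logarithmic in $H$ and independent of $\epsilon$.

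**Corollary 4.4.** *Let Assumption 1 hold, let $A<\infty$, and let $k$ be Hölder with $\Gamma(T)=\tilde O(T^\alpha)$, $0\le\alpha<1$. Then TR-LSVI finds a uniformly $\epsilon$-optimal policy with probability at least $1-\delta$ using*

$$\tilde O\big((H/\epsilon)^{2/(1-\alpha)}+(H^2/\epsilon)^{2+2\alpha}\big)$$

*queries.*

*Proof.* Lemma A.2 gives $D(\lambda)=\tilde O(\lambda^{-\alpha})$. Use option (b) with $\lambda_1=\tilde\Theta((\epsilon/H)^{2/(1-\alpha)})$ and $\lambda_2=\tilde\Theta(\epsilon^2/H^4)$. ∎

| Result | Queries, up to logarithms | At $\alpha=1/2$ |
|---|---|---|
| Li et al. (2023) | at best $H(H^3/\epsilon)^{2/(1-2\alpha)}$, for $\alpha<1/2$ | no guarantee |
| Kayal et al. (2025), with RKHS densities | $H(H^3/\epsilon)^{2/(1-\alpha)}$ | $H^{13}/\epsilon^4$ |
| Theorem 4.3(a) | $(H^2/\epsilon)^{2/(1-\alpha)}$ | $H^8/\epsilon^4$ |
| Corollary 4.4 | $(H/\epsilon)^{2/(1-\alpha)}+(H^2/\epsilon)^{2+2\alpha}$ | $H^4/\epsilon^4+H^6/\epsilon^3$ |

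The improvement over earlier work remains even if each of our queries is charged a whole episode. The last row is optimal, as we prove in Appendix A.3.

**Theorem 4.5.** *Let $2\le A<\infty$, and let $k((s,a),(s',a'))=k_0(s,s')\mathbf 1\{a=a'\}$ be Hölder with $\Gamma(T)=\tilde\Theta(T^\alpha)$, $0<\alpha<1$. Suppose the RKHS of $k_0$ contains the constants and the indicator of one state $s_-$. Let $H\ge4$, and let $B$ and $H/\epsilon$ exceed constants depending on $k$. Any algorithm that returns a uniformly $\epsilon$-optimal policy with probability at least $0.9$ on every MDP satisfying Assumption 1 needs*

$$\tilde\Omega\big((H/\epsilon)^{2/(1-\alpha)}+(H^2/\epsilon)^{2+2\alpha}\big)$$

*queries.*

By (1), the constants must lie in the RKHS for Assumption 1 to be satisfiable. The indicator condition can be met by adjoining one isolated terminal state.

## 5 Application to Matérn Kernels with Continuous Actions

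Uniformly random actions do not give Lemma 4.2 when $\mathcal A$ is a continuum. For Matérn kernels we replace the walks by a procedure that locates the regions where state distributions can concentrate, and we refine the regression there.

**Theorem 5.1.** *Let $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[0,1]^{d_A}$ with $d_S,d_A\ge1$ and $d=d_S+d_A$. Let $k$ be a Matérn kernel of smoothness $\nu>0$, and put*

$$q=\max\Big\{\frac{d_A}{\nu},\ \frac{2d}{2\nu+d_S}\Big\}.$$

*Under Assumption 1, a uniformly $\epsilon$-optimal policy can be found with probability at least $1-\delta$ using*

$$\tilde O\big((H/\epsilon)^{2+d/\nu}+(H^2/\epsilon)^{2+q}\big)$$

*queries. Conversely, let $H\ge4$, and let $B$ and $H/\epsilon$ exceed constants depending on $k$. Then success probability $0.9$ requires $\Omega\big((H/\epsilon)^{2+d/\nu}+(H^2/\epsilon)^{2+q}\big)$ queries.*

The proof is in Appendix A.4. It bounds queries only, and we make no claim about running time.

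In both lower bounds, the first term comes from MDPs in which only the first transition is unknown. These are instances of offline contextual Bayesian optimization (Char et al., 2019) at accuracy of order $\epsilon/H$. Since $q<d/\nu$, this term dominates in Theorem 5.1 once $\epsilon$ is polynomially small in $1/H$. In Corollary 4.4 it dominates when $\epsilon\le H^{2-1/\alpha^2}$. In these regimes, the $H$-step problem costs only logarithmically more than a one-step problem at the same relative accuracy.

## 6 Related Work

Online kernel RL under Assumption 1 was analyzed by Yang et al. (2020). The closest online result to ours is that of Hu and Simchi-Levi (2026), who determine the minimax regret for Sobolev kernels at a fixed horizon. They also treat the first step separately and average later errors over states. Their regret exponent corresponds to $\epsilon^{-(2+q)}$ episodes, so the exponent $q$ and its two regimes are due to them. Their model has bounded transition densities with respect to Lebesgue measure, which supplies coverage directly. Assumption 1 allows unknown singular state distributions. Our guarantee is also uniform over initial states and sharp in $H$.

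With a generative model, Azar et al. (2013) used the total variance argument to obtain the tabular minimax rate. Kitamura et al. (2023) extended it to discounted linear MDPs through variance-weighted designs. Line 2 of our algorithm is a variant of their idea, and Theorem 4.3(a) is its kernel counterpart. Yeh et al. (2023) and Kayal et al. (2025) use designs that are independent of the noise to get the optimal power of $\epsilon$ for kernels, the former in discounted MDPs. Mean-square analyses of fitted value iteration (Munos and Szepesvári, 2008; Long et al., 2022) assume a sampling distribution with bounded concentrability. Lemma 4.2 derives a substitute from Assumption 1, by way of Doeblin's classical condition for Markov chains.

In kernel bandits, Camilleri et al. (2021) use regularized versions of the designs of Kiefer and Wolfowitz (1960). The hard functions for the first term of Theorem 4.5 are those of Ma and Scarlett (2026), and the Matérn bumps follow Scarlett et al. (2017). The adaptive partitions in Appendix A.4 follow Birman and Solomjak (1967), and the interpolation nodes are barycentric spanners (Awerbuch and Kleinberg, 2008).

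## 7 Conclusion

Uniform policy identification has two separate costs: resolving the first few steps at every state, and resolving the remaining steps on average. We determined both up to logarithms, for a general class of kernels with finitely many actions and for Matérn kernels with continuous actions. The sharp rate for arbitrary kernels on infinite action sets remains open, as does the optimal dependence on $B$ and $A$.

## A Appendix

### A.1 Auxiliary Results

We write $\|g\|_M^2=\langle g,Mg\rangle$ and $\Lambda_\rho=\Sigma_\rho+\lambda I$. The first two lemmas are standard.

**Lemma A.1.** *A $\lambda$-optimal design $\rho$ exists on every nonempty compact $Z$. With $m=\operatorname{tr}(\Sigma_\rho\Lambda_\rho^{-1})\le D(\lambda)$, it satisfies $\|\phi(z)\|^2_{\Lambda_\rho^{-1}}\le m$ on $Z$, with equality $\rho$-almost surely. Conversely, if any distribution $\rho$ satisfies $\|\phi\|^2_{\Lambda_\rho^{-1}}\le m'$ on $\mathcal X$, then $D(\lambda)\le\max\{1,2m'\}$.*

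*Proof.* The map $\rho\mapsto\Sigma_\rho$ is continuous from the weak topology to the trace norm, so a maximizer exists. The derivative of the objective towards a point mass at $z$ is $\|\phi(z)\|^2_{\Lambda_\rho^{-1}}-m$. It is nonpositive and has $\rho$-mean zero. For the converse, let $\rho'$ be any distribution and put $S=\Sigma_\rho+\Sigma_{\rho'}$. Then

$$\operatorname{tr}(\Sigma_{\rho'}\Lambda_{\rho'}^{-1})\le\operatorname{tr}(S(S+\lambda I)^{-1})\le\operatorname{tr}(S\Lambda_\rho^{-1})\le2m'.\qquad∎$$

**Lemma A.2.**

1. *If every $\phi(x)$ is within distance $\zeta$ of a subspace $E\ne\{0\}$, then $D(\lambda)\le\dim E+\zeta^2/\lambda$. In particular, $\omega(\lambda)\to0$ as $\lambda\to0$.*
2. *$D(1/T)\le\max\{1,6\Gamma(T)\}$ and $2\Gamma(T)\le(1+\ln(1+T))D(1/T)$.*
3. *If $\omega(\lambda)\le\tau/6$, then $\ln|\mathcal X_0|\le2D(\lambda)\ln(1+4/\tau)$.*

*Proof.* 1. The operator $\Sigma_\rho\Lambda_\rho^{-1}$ is dominated by both $I$ and $\Sigma_\rho/\lambda$. Take its trace using the first bound on $E$ and the second on $E^\perp$. By compactness, a finite-dimensional $E$ exists for every $\zeta>0$.

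2. Choose $x_1,\dots,x_T$ successively to maximize $\|\phi(x)\|^2_{(I+\sum_{i<t}\phi(x_i)\otimes\phi(x_i))^{-1}}$. The maxima $y_t\le1$ are nonincreasing and $\sum_t\ln(1+y_t)\le2\Gamma(T)$. Hence $y_T\le3\Gamma(T)/T$, and Lemma A.1 applies to the empirical distribution with $m'=3\Gamma(T)$. For the other bound, apply $\ln(1+y)\le(1+\ln(1+T))\,y/(1+y)$, valid on $[0,T]$, to the eigenvalues of $T\Sigma_\rho$.

3. Take an optimal design $\rho$ on $\mathcal X$, and let $E$ be spanned by the eigenvectors of $\Sigma_\rho$ with eigenvalue at least $\lambda$. Then $\dim E\le2D(\lambda)$, and

$$\operatorname{dist}(\phi(x),E)^2\le2\lambda\|\phi(x)\|^2_{\Lambda_\rho^{-1}}\le2\omega(\lambda)^2\le(\tau/4)^2 .$$

So the projections of $\phi(\mathcal X_0)$ are $\tau/2$-separated in the unit ball of $E$. Comparing volumes gives the claim. ∎

The next lemma is the total variance argument in the form we need. Let $\hat Q_h:\mathcal X\to[0,H-h+1]$ be arbitrary, and define $\hat V_h,\hat\pi_h$ as in line 4. Put

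$$f_h=r_h+P_h\hat V_{h+1},\qquad e_h=|\hat Q_h-f_h|,\qquad v_h=P_h\hat V_{h+1}^2-(P_h\hat V_{h+1})^2 .$$

**Lemma A.3.** *Suppose $e_h\le b_h+\gamma_2\sqrt{8v_h+5H}$ on $\mathcal X$, where $\sum_h\mathbb E_\pi b_h(x_h)\le\epsilon/8$ for every policy and initial state. Then $\hat\pi$ is uniformly $\epsilon$-optimal.*

*Proof.* Fix $s_1$ and a policy $\pi$ with actions in $\mathcal A_0$. Put $\mathcal E=\sum_h\mathbb E_\pi e_h(x_h)$ and $\Delta_h=\hat V_h(s_h)-P_h\hat V_{h+1}(x_h)$. Then $\Delta_h\ge-e_h(x_h)$ and $\sum_h\mathbb E_\pi\Delta_h=\hat V_1(s_1)\le H$. Shifting the index in the second moments gives

$$\sum_h\mathbb E_\pi v_h(x_h)\le\sum_h\mathbb E_\pi\big[\hat V_h(s_h)^2-(P_h\hat V_{h+1}(x_h))^2\big]\le2H\sum_h\mathbb E_\pi\Delta_h^+\le2H(H+\mathcal E).$$

By Cauchy–Schwarz,

$$\mathcal E\le\frac\epsilon8+\frac\epsilon{40}\sqrt{21+16\mathcal E/H}\le\frac\epsilon8+\frac\epsilon{40}\Big(5+\frac{2\mathcal E}H\Big)\le\frac\epsilon4+\frac{\mathcal E}{20},$$

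so $\mathcal E\le\epsilon/3$. Telescoping also gives

$$\hat V_1(s_1)-V_1^\pi(s_1)=\sum_h\mathbb E_\pi[\hat V_h(s_h)-f_h(x_h)].$$

This is at least $-\epsilon/3$ for every such $\pi$, and at most $\epsilon/3$ for $\hat\pi$. Finally, since $\|Q_h^*\|\le BH$, the policy that is greedy for $Q^*$ within $\mathcal A_0$ loses at most $BH\tau$ per step. Comparing with it yields $V_1^*-V_1^{\hat\pi}\le2\epsilon/3+\epsilon/48$. ∎

### A.2 Proof of Theorem 4.3

We first prove the two lemmas of Section 4.

*Proof of Lemma 4.1.* Write $D=D(\lambda)$, $\hat\Lambda=\lambda I+\frac1n\sum_i\phi(z_i)\otimes\phi(z_i)$ and $\Lambda=\mathbb E\hat\Lambda$. Since $\Lambda$ dominates the operator $\Lambda_\rho$ of the optimal design, $\|\phi\|^2_{\Lambda^{-1}}\le D$ on $Z$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It says that a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $\zeta$, with total mean $I$, dominates $I/2$ except with probability $pe^{-1/(8\zeta)}$. Apply it to $\Lambda^{-1/2}\hat\Lambda\Lambda^{-1/2}$ on the span of $\phi(Z)$, with $\zeta=D/n$ and the deterministic term split into small pieces. On the orthogonal complement both operators equal $\lambda I$. Thus $\hat\Lambda\succeq\Lambda/2$ except with probability $|\mathcal X_0|e^{-L}$. Condition on points $z_i$ for which this holds.

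Let $\xi_i=y_i-f(z_i)$, $u=\lambda\hat\Lambda^{-1}f$ and $c_i(z)=\frac1n\langle\phi(z),\hat\Lambda^{-1}\phi(z_i)\rangle$. Then

$$\hat f(z)-f(z)=-u(z)+\sum_ic_i(z)\xi_i .$$

We have $\|u\|_\Lambda^2\le2\|u\|^2_{\hat\Lambda}\le2\lambda\|f\|^2$. This gives the integral bound directly, and the uniform bound by Cauchy–Schwarz. Also $\sum_ic_i(z)^2\le2D/n$ and $|c_i(z)|\le2D/n$ on $Z$. By Bernstein's inequality, except with probability $2e^{-L}$,

$$\Big|\sum_ic_i(z)\xi_i\Big|\le2\sigma\sqrt{\frac{DL}n}+\frac{4DRL}{3n}\le\frac{\gamma\sigma}2+\frac{\gamma^2R}{12}\le\gamma\sigma .$$

A union bound over $z\in Z$ completes the proof. ∎

*Proof of Lemma 4.2.* Let $\Lambda=\Sigma_{\rho_0}+\lambda_0I$. Every $f\in\mathcal H$ satisfies

$$f(x)=\int\langle\phi(x),\Lambda^{-1}\phi(y)\rangle f(y)\,d\rho_0(y)+\lambda_0\langle\phi(x),\Lambda^{-1}f\rangle .$$

By Lemma A.1, the inner product in the integral is at most $D_0$, and the last term is at most $\omega(\lambda_0)\|f\|$. For a step $t$, put $p_t=\int P_t(\cdot|y)\,d\rho_0(y)$. Taking $f=P_t\mathbf 1_E\ge0$ and using (1), we obtain

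$$P_t(E|x)\le D_0\,p_t(E)+\frac1{16A}\quad\text{for all }x\text{ and }E.\tag{2}$$

For bounded $G\ge0$, combine (2) with Markov's inequality:

$$P_t(\sqrt G>y\,|\,x)\le D_0\,p_t(\sqrt G>y)+\min\Big\{\frac1{16A},\frac{P_tG(x)}{y^2}\Big\}.$$

Integrating over $y>0$ and applying Jensen's inequality to the first term gives

$$P_t\sqrt G(x)\le D_0\Big(\int G\,dp_t\Big)^{1/2}+\frac12\sqrt{P_tG(x)/A}.\tag{3}$$

Define $G_h(s)=\frac1A\sum_ab(s,a)^2$, and $G_t(s)=\frac1A\sum_aP_tG_{t+1}(s,a)$ for $t<h$. Since $P_tG_{t+1}(s,a)/A\le G_t(s)$ for every action, (3) implies

$$\mathbb E_\pi\sqrt{G_{t+1}(s_{t+1})}\le D_0\Big(\int G_{t+1}\,dp_t\Big)^{1/2}+\frac12\,\mathbb E_\pi\sqrt{G_t(s_t)} .$$

The number $\beta_j=\int G_{h-j+1}\,dp_{h-j}$ is the mean of $b(x_h)^2$ under the walk of length $j$. Hence $\sum_{j\le J}2^{-j}\beta_j\le\|b\|^2_{L^2(\mu_h)}$. Unrolling the recursion $J$ times and using Cauchy–Schwarz,

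$$\mathbb E_\pi\sqrt{G_h(s_h)}\le2D_0\sum_{j=1}^J2^{-j}\sqrt{\beta_j}+2^{-J}\|b\|_\infty\le2D_0\|b\|_{L^2(\mu_h)}+2^{-J}\|b\|_\infty .$$

The lemma follows because $b(s,a)\le\sqrt{AG_h(s)}$. ∎

We turn to the theorem. The set $Z$ and the response function of each regression are fixed before its data are drawn, so Lemma 4.1 applies conditionally on the past. We use it at most $3H^2$ times. With probability at least $1-\delta$, every application below succeeds.

**Variance levels.** Fix $h>J$. We show by induction that $v_h\le\sigma_l^2$ on $Z_l$, which is clear for $l=0$. Assume it for some $l<\bar l$. On $Z_l$, the response $V(s')$ has parameters $(\sigma,R)=(\sigma_l,H)$. The response $V(s')^2$ has parameters $(2H\sigma_l,H^2)$, because squaring is $2H$-Lipschitz on $[0,H]$. Since $\sigma_l\ge\sqrt H$, Lemma 4.1 applies with $\gamma_0$. Together with (1), it gives on $Z_l$

$$|\hat m_2-\hat m_1^2-v_h|\le6\sqrt2BH^2\omega(\lambda_1)+4H\gamma_0\sigma_l\le\frac H{32}+\frac{\sqrt H\sigma_l}{32}\le\frac{\sigma_l^2}{16}.$$

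Therefore $v_h\le\sigma_{l+1}^2$ on $Z_{l+1}$, and $v_h\ge\sigma_l^2/8$ on $Z_l\setminus Z_{l+1}$. At the last level, $\sigma_{\bar l}^2\le4H$. By (1) again, $|v_h(x)-v_h([x])|\le6BH^2\tau\le1/8$. Consequently,

$$[x]\in Z_l\setminus Z_{l+1}\quad\Longrightarrow\quad v_h(x)\le2\sigma_l^2\ \text{ and }\ \sigma_l^2\le8v_h(x)+5H.\tag{4}$$

We now verify the hypothesis of Lemma A.3. Clipping does not increase the error, and it ensures $e_h\le H$. Rounding adds at most $BH\tau$ per step, hence $\epsilon/48$ in total.

**Early steps.** For $h\le J$, Lemma 4.1 with $\sigma=R=H$ bounds the error on $\mathcal X_0$ by $\sqrt2BH\omega(\lambda_1)+\gamma_1H$. These terms sum to at most $\epsilon/200+\epsilon/48$.

**Late steps.** For $h>J$, let $u_l$ be the bias function from Lemma 4.1 for level $l$ of line 3. Put $\bar b_h(x)=\min\{H,|u_l([x])|\}$ when $[x]\in Z_l\setminus Z_{l+1}$. By (4),

$$e_h\le BH\tau+\bar b_h+\gamma_2\sqrt{8v_h+5H}.$$

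Under option (a), $\bar b_h\le\sqrt{2K\lambda_2}\,BH$ everywhere. Under option (b), summing the integral bound over the levels gives $\|\bar b_h\|^2_{L^2(\mu_h)}\le2(\bar l+1)\lambda_2B^2H^2$. Lemma 4.2 then gives

$$\mathbb E_\pi\bar b_h(x_h)\le\sqrt{2K\lambda_2}\,BH+\sqrt A\,2^{-J}H .$$

In both cases, $\sum_{h>J}\mathbb E_\pi\bar b_h(x_h)\le\epsilon/200+\epsilon/48$.

The three contributions total at most $3\epsilon/48+\epsilon/100<\epsilon/8$, so Lemma A.3 proves correctness. Lines 1, 2 and 3 use, respectively,

$$O\Big(\frac{LJ^3H^2D(\lambda_1)}{\epsilon^2}\Big),\qquad O\big(L\bar lH^2D(\lambda_1)\big),\qquad O\Big(\frac{LJ(\bar l+1)H^4D(\lambda_2)}{\epsilon^2}\Big)$$

queries over all steps. ∎

### A.3 Proof of Theorem 4.5

We give two constructions, which are also used in Appendix A.4. Both need $1\in\mathcal H$ and a function $\chi\in\mathcal H$ of the state alone, with $0\le\chi\le1$, $\chi(s_-)=0$ and $\mathcal S_+=\{\chi=1\}\ne\emptyset$. We assume $B\ge1+\|1\|+2\|\chi\|$, $H\ge4$, and that $H/\epsilon$ is large. Fix an algorithm that makes at most $N$ queries and succeeds with probability at least $0.9$. We use the chain rule for relative entropy and the Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

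**Lemma A.4.** *Let $t=8\epsilon/H\le1/4$. Suppose a random $f\in\mathcal H$ satisfies $\mathbb Ef(x)^2\le1/m$ for all $x$. Suppose also that, almost surely, $|f|\le1$, $\|f\|\le1/t$, and $\max_af(s,a)-\min_af(s,a)\ge1$ for some $s$. Then $N\ge m/(20t^2)$.*

*Proof.* Fix $s_+\in\mathcal S_+$. In the MDP $M_f$, every transition leads to $s_+$ or $s_-$. At step 1, the reward is zero and $s_+$ has probability $1/2+tf(x)$. At later steps, both the reward and the probability of $s_+$ equal $\chi(s)$. Every backup has norm at most $H\|1\|+(H+1)\|\chi\|+H\le BH$.

We have $Q_1^*=(H-1)(1/2+tf)$. At the state $s$ of the hypothesis, the losses of any policy in $M_f$ and $M_{-f}$ sum to at least $(H-1)t>2\epsilon$. So the laws of the algorithm's output in these two MDPs are at total variation distance at least $0.8$.

The divergence from the interaction with $M_0$ to that with either $M_{\pm f}$ is at most $6t^2$ times the expected sum of $f^2$ over the queries made in $M_0$. Averaging over $f$ shows that for some $f$ both divergences are at most $6Nt^2/m$. Pinsker's inequality gives $0.8\le2\sqrt{3Nt^2/m}$. ∎

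The second construction uses a termination probability of order $1/H$, as in tabular lower bounds (Azar et al., 2013). Let $\mathcal I=\{2,\dots,\lfloor H/2\rfloor\}$, so that $|\mathcal I|\ge H/5$. Let $\rho$ be a distribution on $\mathcal S_+$. Take functions $F_h$ that vanish outside $\mathcal S_+\times\mathcal A$, are zero for $h\notin\mathcal I$, and satisfy

$$\|F_h\|\le1,\qquad\|F_h\|_\infty\le1/(2H).\tag{5}$$

Set $r_h=\chi$. The next state is drawn from $\rho$ with probability $(1-1/H)\chi(s)+F_h(s,a)$, and is $s_-$ otherwise.

**Lemma A.5.** *This MDP satisfies Assumption 1. Between two such MDPs, a query $(h,x)$ has divergence at most $4H(F_h(x)-F_h'(x))^2$. Every uniformly $\epsilon$-optimal policy satisfies*

$$\mathcal R(\pi):=\sum_{h\in\mathcal I}\int\Big(\max_aF_h(s,a)-\mathbb E_{a\sim\pi_h(\cdot|s)}F_h(s,a)\Big)d\rho(s)\le\frac{100\epsilon}H .$$

*Proof.* Backups obey the same norm bound as in Lemma A.4. On $\mathcal S_+$, the termination probability lies in $[1/(2H),3/(2H)]$, which gives the divergence bound.

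The state $s_-$ is absorbing and has value zero. From $\mathcal S_+$, any policy avoids it throughout with probability at least $(1-3/(2H))^H\ge1/7$. Thus $\int V^*_{h+1}d\rho\ge H/14$ for $h\in\mathcal I$. Given survival, $s_h\sim\rho$ for $h\ge2$. So for $s_1\in\mathcal S_+$,

$$V_1^*(s_1)-V_1^\pi(s_1)=\sum_h\mathbb E_\pi[V_h^*(s_h)-Q_h^*(x_h)]\ge\frac17\cdot\frac H{14}\,\mathcal R(\pi).\qquad∎$$

For Theorem 4.5, take $\chi=1-\mathbf 1_{\{s_-\}}$ and fix an action $a_1$. Let $\mathcal H_+$ be the subspace of the RKHS of $k_0$ whose elements vanish at $s_-$. Denote its features by $\phi_+$ and its effective dimension by $D_+$.

Design operators for $k$ have $A$ diagonal blocks, and $\mathcal H_+$ has codimension one. Eigenvalue interlacing therefore gives $D_+\le D\le A(D_++1)$. Let $\rho$ be a $\lambda$-optimal design for $\phi_+$ on $\mathcal S$, with operators $\Sigma,\Lambda$, and put $m_\lambda=\operatorname{tr}(\Sigma\Lambda^{-1})$. By Lemmas A.1 and A.2, both $m_\lambda$ and $D_+(\lambda)$ are $\tilde\Theta(\lambda^{-\alpha})$. Since $\phi_+(s_-)=0$, Lemma A.1 also shows that $\rho(\mathcal S_+)=1$.

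**The first term.** Draw $z\sim\rho$ and put

$$f(s,a)=\mathbf 1\{a=a_1\}\,\langle\phi_+(s),\Lambda^{-1}\phi_+(z)\rangle/m_\lambda .$$

Lemma A.1 gives $|f|\le1$, $f(z,a_1)=1$ almost surely, and $\|f\|^2\le1/(\lambda m_\lambda)$. Since $\Lambda^{-1}\Sigma\Lambda^{-1}\preceq\Lambda^{-1}$, it also gives $\mathbb Ef(x)^2\le1/m_\lambda$. Choose $\lambda=\tilde\Theta((\epsilon/H)^{2/(1-\alpha)})$ with $\lambda m_\lambda\ge(8\epsilon/H)^2$. Lemma A.4 yields $N=\tilde\Omega((H/\epsilon)^{2/(1-\alpha)})$.

**The second term.** Put $\Upsilon=\ln(H/\epsilon)$, $\lambda'=\Upsilon^{c+2}\epsilon^2/H^4$ and $\lambda=\Upsilon^c\lambda'$. Since $\alpha<1$, a large enough constant $c$ ensures $\lambda'D_+(\lambda')\le\lambda m_\lambda/4$ for large $H/\epsilon$.

Let $m$ be the number of eigenvalues of $\Sigma$ that are at least $\lambda'$. The remaining eigenvalues sum to at most $2\lambda'D_+(\lambda')$. Hence $m_\lambda\le m+2\lambda'D_+(\lambda')/\lambda$, and $m\ge m_\lambda/2$.

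Normalize the $m$ leading eigenfunctions $\psi_j$ to be orthonormal in $L^2(\rho)$. They are orthogonal in $\mathcal H_+$, with $\|\psi_j\|^2\le1/\lambda'$. With $\kappa=2(1+\Upsilon^c)$,

$$\sum_{j\le m}\psi_j(s)^2\le(1+\lambda/\lambda')\|\phi_+(s)\|^2_{\Lambda^{-1}}\le\kappa m .$$

Draw independent standard Gaussians $\theta_{h,j}$ for $h\in\mathcal I$ and $j\le m$, and set

$$g_h=\frac1{\sqrt m}\sum_j\theta_{h,j}\psi_j,\qquad F_h(s,a)=t\,g_h(s)\mathbf 1\{a=a_1\},\qquad t=\frac{200\sqrt{2\pi\kappa}\,\epsilon}{H|\mathcal I|}.$$

The variance of $g_h(s)$ is at most $\kappa$ and has $\rho$-average one. So its standard deviation has $\rho$-average at least $\kappa^{-1/2}$. For any fixed policy, it follows that

$$\mathbb E\mathcal R=t\sum_{h\in\mathcal I}\int\mathbb Eg_h^+\,d\rho\ge\frac{t|\mathcal I|}{\sqrt{2\pi\kappa}}=\frac{200\epsilon}H .$$

As a function of $\theta$, $\mathcal R$ is Lipschitz with constant $t\sqrt{|\mathcal I|/m}$. Gaussian concentration gives

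$$\Pr(\mathcal R\le100\epsilon/H)\le\exp\big(-m|\mathcal I|/(16\pi\kappa)\big).\tag{6}$$

We next restrict the prior so that (5) holds. Since $k$ is Hölder, $\mathcal S$ has a $t$-net in the feature distance whose log-cardinality is $O(\Upsilon)$. With probability at least $1/2$, every $h\in\mathcal I$ has $\sum_j\theta_{h,j}^2\le Cm\Upsilon$ and $|g_h|\le C\sqrt{\kappa\Upsilon}$ on this net. On that event, for large $H/\epsilon$,

$$\|F_h\|^2\le Ct^2\Upsilon/\lambda'=O(1/\Upsilon)\le1,\qquad\|F_h\|_\infty\le t(C\sqrt{\kappa\Upsilon}+1)\le1/(2H).$$

Condition the prior on this event, which at most doubles the probability in (6).

Compare the joint law of $(\theta,\hat\pi)$ with the law in which the algorithm interacts with $F\equiv0$ independently of $\theta$. By Lemma A.5, their divergence is $O(NHt^2\kappa\Upsilon)$. The event $\mathcal R(\hat\pi)\le100\epsilon/H$ has probability at least $0.9$ under the first law, and at most twice (6) under the second. Data processing and $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$ give

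$$CNHt^2\kappa\Upsilon\ge\frac{0.9\,m|\mathcal I|}{16\pi\kappa}-2\ln2 .$$

Thus $N=\tilde\Omega(m/t^2)=\tilde\Omega((H^2/\epsilon)^{2+2\alpha})$. ∎

### A.4 Proof of Theorem 5.1

Put $\eta=\epsilon/H^2$ and $\Upsilon=\ln(H/\epsilon)$. We may assume that $H/\epsilon$ is large; for the upper bound, decrease $\epsilon$ by a constant factor. Constants $C$ depend only on $k$ and $B$. All cubes are dyadic, and the cubes of a given side partition the domain. Sides belong to $\mathcal W=\{w=2^{-n}:n\ge0,\ w^\nu\ge\eta^3\}$, which has $O(\Upsilon)$ elements.

We use two classical facts.

- **Local approximation.** The Matérn RKHS is the Sobolev space of order $\nu+d/2$, with an equivalent norm (Wendland, 2005). Let $|f|_Q$ be the Sobolev–Slobodeckij seminorm of that order on a cube $Q$ of side $w$. Some polynomial of degree less than $\nu+d/2$ is uniformly within $Cw^\nu|f|_Q$ of $f$ on $Q$. For disjoint cubes, $\sum_Q|f|_Q^2\le C\|f\|^2$ (Birman and Solomjak, 1967; Dupont and Scott, 1980).
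- **Little Grothendieck theorem** (Pisier, 2012, Section 5). For a linear map $U$ from $\ell_\infty^n$ to a real Hilbert space, there is a probability vector $\varpi$ with $\|Uy\|\le\frac32\|U\|(\sum_c\varpi_cy_c^2)^{1/2}$ for all $y$.

#### A.4.1 Upper bound

**Interpolation.** Let $E$ be a nonempty subset of a cube $Q\subseteq\mathcal X$ of side $w$. Take a basis of the above polynomials restricted to $E$. Choose nodes $z_1,\dots,z_r\in E$, with $r\le C$, whose evaluation determinant is at least half its supremum in absolute value. By Cramer's rule, the Lagrange polynomials $\ell_n$ are bounded by $2$ on $E$. They reproduce polynomials on $E$, so

$$\Big|f(x)-\sum_n\ell_n(x)f(z_n)\Big|\le Cw^\nu|f|_Q\qquad(x\in E).\tag{7}$$

On a uniform grid, (7) and Lemma A.2 give $D(\lambda)\le C(w^{-d}+w^{2\nu}/\lambda)$ for every dyadic $w$. Hence $D(\lambda)=O(\lambda^{-d/(2\nu+d)})$.

**Heavy sets and partitions.** For a signed measure $p$ on $\mathcal S$ and a family $\mathcal F$ of state cubes of side $w$, write

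$$\|p\|_{w,\mathcal F}^2=\sum_{c\notin\mathcal F}p(c)^2,$$

where the sum is over state cubes of side $w$. Call $\mathcal F$ a *heavy set for $(h,w,j)$* if $|\mathcal F|\le81B^24^j$ and $\|p\|_{w,\mathcal F}\le2^{-j}$ for every law $p$ of $s_h$, over all policies and initial states. The empty family works for $j\le0$. The family of all cubes works when $4^j\ge w^{-d_S}$.

Fix an integer $i_0$ with $2^{i_0}=\Theta(\sqrt\Upsilon)$, with a large constant chosen below. For an integer $i$ with $2^{-i}\ge\eta^2$, put $j(w)=\lceil i+\nu\log_2w\rceil$. Build a partition $\mathcal P_h(i)$ by splitting $\mathcal S$ recursively. A cube of side $w$ is split if $w^\nu>2^{-i_0-1}$, and otherwise exactly when it belongs to the heavy set for $(h,w,j(w))$. All sides that occur lie in $\mathcal W$. For each leaf $c$ of side $w_c$, cut $c\times\mathcal A$ into cubes of side $w_c$, called *cells*.

Up to logarithmic factors, the number of cells is at most

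$$\max_{2^{-i/\nu}\le w\le1}w^{-d_A}\min\{w^{-d_S},4^iw^{2\nu}\}=2^{iq}.\tag{8}$$

Indeed, the maximum is attained at $w=2^{-i/\nu}$ or at the crossing point $w=2^{-2i/(2\nu+d_S)}$.

Leaves are outside the heavy sets, so every law $p$ of $s_h$ satisfies

$$\sum_{\text{leaves }c}p(c)^2w_c^{2\nu}\le|\mathcal W|\,4^{-i}.\tag{9}$$

For $s$ in a leaf $c$, put $b_f(s)=Cw_c^\nu(\sum_{Q\subseteq c\times\mathcal A}|f|_Q^2)^{1/2}$, summing over cells. This bounds the error (7) at $(s,a)$ for every action. By Cauchy–Schwarz, every distribution satisfying (9) has

$$\int b_f\,dp\le C\sqrt\Upsilon\,2^{-i}\|f\|.\tag{10}$$

Let $i_*$ be the least integer with $C\sqrt\Upsilon\,2^{-i_*}BH^2\le\epsilon/48$. Put $\vartheta=d_S/(2\nu+d_S)$ and $J=\lceil\vartheta(i_*+1)\rceil$.

**Lemma A.6.** *With probability at least $1-\delta$, heavy sets for all $(h,w,j)$ with $j\le\min\{h-1,J\}$ can be found using $\tilde O(H2^{J(2+q)})$ queries.*

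*Proof.* We use induction on $h$; the case $h=1$ is trivial. Fix $1\le j\le\min\{h,J\}$. The partition $\mathcal P_h(j+i_0)$ only uses heavy sets of level at most $j-1$, so it is available.

Choose nodes in every cell, with $E=Q$, and query each node $n=\tilde O(4^j)$ times. The empirical next-state law at a node has expected error at most $n^{-1/2}$ in $\|\cdot\|_{w,\emptyset}$. Changing one sample changes this error by at most $\sqrt2/n$. By McDiarmid's inequality, we can choose $n$ so that the error is at most $2^{-j}/(12r)$ for all nodes and all $w$, except with probability $\delta/(HJ)$. Interpolate the empirical laws with the weights $\ell_n(x)$ to obtain signed measures $\hat P(\cdot|x)$.

Let $\mathcal M$ be the set of distributions on $\mathcal X$ whose state marginal satisfies (9) for this partition. It is known to the learner and contains every law of $x_h$. We claim that

$$\|\mu\hat P-\mu P_h\|_{w,\emptyset}\le2^{-j}/3\qquad(\mu\in\mathcal M).\tag{11}$$

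Sampling error contributes at most $2^{-j}/6$. To bound the interpolation error, test against a Euclidean unit vector $y$. The function $g=\sum_cy_c\mathbf 1_c$ has $|g|\le1$, so $\|P_hg\|\le2B$. By (10), the error is at most $2BC\sqrt\Upsilon\,2^{-j-i_0}$. We choose $i_0$ to make this at most $2^{-j}/6$, which proves (11).

Apply the little Grothendieck theorem to $y\mapsto P_h(\sum_cy_c\mathbf 1_c)$, whose norm is at most $2B$. The family $\mathcal F=\{c:\varpi_c>1/(81B^24^j)\}$ has at most $81B^24^j$ members. Testing against unit vectors supported outside $\mathcal F$ shows that $\|P_h(\cdot|x)\|_{w,\mathcal F}\le2^{-j}/3$ for all $x$. By convexity and (11), this family satisfies

$$\sup_{\mu\in\mathcal M}\|\mu\hat P\|_{w,\mathcal F}\le\tfrac23\,2^{-j}.$$

This condition involves only known quantities. The learner selects any family of at most $81B^24^j$ cubes that satisfies it, or the empty family if there is none. By (11), the selected family is a heavy set for $(h+1,w,j)$. The query count follows from (8). ∎

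For $h>J$, these heavy sets suffice to build $\mathcal P_h(i_*)$. A level $j=j(w)$ is nontrivial only if $2^j<w^{-d_S/2}$, and we always have $2^j<2^{i_*+1}w^\nu$. The geometric mean of these two inequalities, with weights $1-\vartheta$ and $\vartheta$, gives $j<\vartheta(i_*+1)\le J$.

**Value iteration.** Run Algorithm 1 with this $J$, with $\lambda_1$ as in Theorem 4.3, and with line 3 replaced as follows. For each cell $Q$ of $\mathcal P_h(i_*)$ and each level $l$, choose nodes for

$$E=\{x\in Q:[x]\in Z_l\setminus Z_{l+1}\},$$

if this set is nonempty. Average $\tilde O(\gamma_2^{-2})$ responses at each node, and interpolate on $E$. Clip the result to obtain $\hat Q_h$, without rounding.

By (4), the responses have variance at most $2\sigma_l^2$, and their range is at most $H\le\sigma_l/\gamma_2$. Bernstein's inequality makes all node errors at most $\gamma_2\sigma_l/(2r)$, with probability at least $1-\delta$. Then (4) and (7) give

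$$e_h\le b_{f_h}+\gamma_2\sqrt{8v_h+5H}.$$

By (10), the expected biases at late steps sum to at most $\epsilon/48$. The early steps are bounded as in Appendix A.2, so Lemma A.3 applies. Replacing $\delta$ by $\delta/3$ gives the stated confidence.

**Query count.** Lines 1 and 2 cost $\tilde O((H/\epsilon)^{2+d/\nu})$, by the bound on $D$. By (8), the new line 3 costs $\tilde O(H\gamma_2^{-2}2^{i_*q})=\tilde O(\eta^{-(2+q)})$. Lemma A.6 costs $\tilde O(H\eta^{-\vartheta(2+q)})$, and we check that this term is dominated. Note that $H\le\eta^{-1/2}\le H/\epsilon$.

- If $(1-\vartheta)(2+q)\ge1/2$, then $H\eta^{-\vartheta(2+q)}\le\eta^{-(2+q)}$.
- Otherwise $\vartheta(2+q)<\vartheta/(2-2\vartheta)=d_S/(4\nu)$, and $H\eta^{-\vartheta(2+q)}\le(H/\epsilon)^{1+d_S/(2\nu)}$.

This proves the upper bound.

#### A.4.2 Lower bound

Choose a smooth $\chi:\mathcal S\to[0,1]$ that equals one on $[0,1/2]^{d_S}$ and vanishes at $s_-=(1,\dots,1)$. Fix a smooth bump with values in $[0,1]$, supported in the interior of the unit cube and equal to one at its center. Let $\psi_Q$ be its rescaling to a cube $Q$ of side $w$. A sum of $m$ distinct such bumps has norm at most $C\sqrt m\,w^{-\nu}$. This follows by scaling for integer Sobolev orders, and by interpolation for the others.

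For the first term, apply Lemma A.4 to $f=\psi_Q$, with $Q$ uniform among the $w^{-d}$ cubes. Taking $w$ to be a large enough multiple of $(\epsilon/H)^{1/\nu}$ gives $N=\Omega((H/\epsilon)^{2+d/\nu})$.

For the second term, take $m\le(2w)^{-d_S}$ state cubes $c_i\subseteq[0,1/2]^{d_S}$ of side $w\le1/4$. Let $\rho$ be uniform on their centers $\bar s_i$. There are $M=w^{-d_A}\ge4$ action cubes of side $w$. Independently for $h\in\mathcal I$ and $i\le m$, let $\theta_{h,i}$ be empty with probability $1/2$, and a uniformly random action cube otherwise. Put

$$t=5000\eta,\qquad F_h=t\sum_{i:\,\theta_{h,i}\ne\emptyset}\psi_{c_i\times\theta_{h,i}} .$$

Condition (5) holds if $Ct\sqrt m\,w^{-\nu}\le1$ and $H/\epsilon$ is large.

Let $Y\in[0,1]$ be the average over $(h,i)$ of $\mathbf 1\{\theta_{h,i}\ne\emptyset\}(1-\hat\pi_h(\theta_{h,i}|\bar s_i))$. Then $\mathcal R(\hat\pi)\ge t|\mathcal I|Y$. By Lemma A.5, success implies $Y\le0.1$, so $\mathbb EY\le0.2$.

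Let $n_{h,i}$ be the expected number of step-$h$ queries in $c_i\times\mathcal A$, given $\theta_{h,i}=\emptyset$. This event has probability $1/2$, so $\sum_{h,i}n_{h,i}\le2N$. Compare the joint law of the other coordinates of $\theta$ and the interaction, given $\theta_{h,i}=\emptyset$, with its law under each of the $M$ alternatives. The bumps are disjoint, so these divergences sum to at most $4Ht^2n_{h,i}$. Pinsker's and Jensen's inequalities give

$$\mathbb E\big[\hat\pi_h(\theta_{h,i}|\bar s_i)\,\big|\,\theta_{h,i}\ne\emptyset\big]\le\frac1M+\sqrt{\frac{2Ht^2n_{h,i}}M}.$$

Averaging over $(h,i)$, we obtain

$$0.2\ge\mathbb EY\ge\frac12\Big(\frac34-\sqrt{\frac{20t^2N}{mM}}\Big),$$

so $N=\Omega(mM/t^2)$.

Two choices satisfy the norm constraint. Taking $m=1$ and $w\asymp t^{1/\nu}$ gives $N=\Omega(\eta^{-2-d_A/\nu})$. Taking $m=(2w)^{-d_S}$ and $w\asymp t^{2/(2\nu+d_S)}$ gives $N=\Omega(\eta^{-2-2d/(2\nu+d_S)})$. Together they yield $N=\Omega((H^2/\epsilon)^{2+q})$. ∎
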